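\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{A Short Proof of Data Reconstruction from Gradients\\ via Exclusive Neuron Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average gradient of a ReLU network can reveal the batch on which it was computed. Pan et al.\ (USENIX Security 2022) tied this leakage to \emph{exclusively activated neurons} (ExANs), which fire on just one sample of the batch. Their main theorem concerns networks with random weights in which each sample owns two ExANs in the last ReLU layer and one in every other ReLU layer. It guarantees exact labels and an input error controlled by the sparsity of the gradient. The proof goes through a large linear system, a least-squares perturbation theorem and an estimate for over-parameterized networks.

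We give a short proof that uses none of these and yields more. With probability one, the inputs, the labels and the batch size are recovered \emph{exactly}, with no premise on sparsity. The ExANs of the last layer allow the predictions on different samples to be varied independently. This shows that a shared neuron almost surely cannot be mistaken for an ExAN. The rest is one division per sample and layer.
\end{abstract}

\section{Introduction}

Neural networks are trained by gradients, and in distributed training those gradients leave the machine that holds the data. A \emph{data reconstruction attack} tries to recover a training batch from its average gradient \cite{dlg,idlg,geiping}. Such attacks succeed on some batches and fail on others, so one would like a condition under which success is guaranteed.

Pan, Zhang, Yan, Zhu and Yang \cite{pan} proposed such a condition for fully-connected ReLU networks (FCNs) and called it \emph{sufficient exclusivity}. Their main theorem \cite[Theorem~1]{pan} bounds the reconstruction error under it. To prove it, they estimate each sample's loss vector, decode the activation patterns, and turn the gradient equation into a linear system. They then control the solution with a perturbation theorem \cite{golub} and an estimate from the theory of over-parameterized networks \cite{allenzhu}.

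\head{Our Work.} It is well known that dividing a neuron's weight gradient by its bias gradient returns the neuron's input, provided that only one sample activates it \cite{phong,geiping,boenisch}. This observation alone does not prove the theorem. The attacker is told neither which neurons are exclusive nor how many samples there are, and a shared neuron also returns a vector, which is a mixture of inputs. We show that this ambiguity has an elementary resolution. The contributions are as follows.

\head{(1) Identification of ExANs.} We give a test that almost surely selects exactly the ExANs of the last ReLU layer (Proposition~\ref{prop:test}).

\head{(2) Exact Reconstruction.} From these ExANs, repeated division recovers the whole batch. This proves the main theorem of \cite{pan} with error zero (Theorem~\ref{thm:main}). The proof is contained in Section~\ref{sec:attack}. Its only tools are Fubini's theorem and the fact that a nonzero analytic function is nonzero almost everywhere.

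\head{(3) The Secure Side of the Boundary.} Separately, we revisit the companion impossibility result \cite[Theorem~2]{pan}. Its non-uniqueness claim has a three-line proof. Its norm bound is false as stated, and we give a counterexample and a replacement (Section~\ref{sec:secure}).

\section{Related Work}

\noindent\textbf{Data Reconstruction Attack.} The attacks in \cite{dlg,idlg,geiping} search numerically for a batch with the observed gradient. The weight-to-bias division goes back to Phong et al.\ \cite{phong} and was extended by Geiping et al.\ \cite{geiping}. Boenisch et al.\ \cite{boenisch} applied it to batches at neurons activated by a single sample. Reading a label from the signs of the last-layer gradient is due to \cite{idlg} and, independently, \cite{pan}.

We also take two ideas from \cite{pan}: detecting ExANs through a repeated ratio, and working from the last layer to the first. The ratio used there compares two rows of the output-layer gradient. It is shown to repeat at ExANs, but the converse is not proved, and with two classes the ratio is always $-1$.

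\head{Exact and Certified Reconstruction.} SPEAR \cite{spear} recovers batches exactly by a low-rank factorization and a search for sparse factors. It requires the batch size to be at most the input dimension, which sufficient exclusivity does not imply. The closest recent algorithm is that of Shariati and Alambardar Meybodi \cite{peeling}. It divides at first-layer neurons, checks each candidate by a fit to the bias gradient that involves the batch size, and subtracts the accepted samples. Diana et al.\ \cite{vgia} certify isolation for a malicious server that chooses the weights over several rounds. Our binary test rescales by outgoing weights as they do, and subset sums enter gradient inversion in \cite{hssp}. We are not aware of an earlier proof that sufficient exclusivity alone lets a passive attacker identify the ExANs.

\section{Preliminary}

\noindent\textbf{Fully-Connected Neural Networks with ReLU.} The network has input dimension $d_0$, ReLU layers of widths $d_1,\dots,d_H$ with $H\ge1$, and $K\ge2$ classes. For a batch $\{(X_m,Y_m)\}_{m=1}^M$, put
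\[
h_0^m=X_m,\qquad z_i^m=W_{i-1}h_{i-1}^m+b_{i-1}\quad(1\le i\le H+1),\qquad h_i^m=\max(z_i^m,0)\quad(1\le i\le H).
\]
The prediction is $p^m=\operatorname{softmax}(z_{H+1}^m)$, and the loss is $L=-\frac1M\sum_m\log p^m_{Y_m}$.

\head{Activation Patterns.} Neuron $j$ of layer $i$ is activated by the samples in $S_{i,j}=\{m:h_{i,j}^m>0\}$. Let $D_i^m$ be the diagonal $0/1$ matrix that marks the neurons of layer $i$ activated by sample $m$.

\head{Gradient of an FCN.} Write $e_c$ for the $c$-th unit vector. Backpropagation computes
\begin{equation}\label{eq:delta}
\delta_{H+1}^m=g^m:=\frac{p^m-e_{Y_m}}{M},\qquad \delta_i^m=D_i^mW_i^{T}\delta_{i+1}^m\quad(1\le i\le H),
\end{equation}
and the average gradient is
\begin{equation}\label{eq:grad}
G_i:=\nabla_{W_i}L=\sum_m\delta_{i+1}^m(h_i^m)^{T},\qquad \nabla_{b_i}L=\sum_m\delta_{i+1}^m\qquad(0\le i\le H).
\end{equation}
The vector $g^m$ is negative at position $Y_m$ and positive elsewhere. We use one standard fact.

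\begin{fact}[see \cite{mityagin}]\label{fact}
The zero set of a real-analytic function on $\R^n$ that is not identically zero has Lebesgue measure zero.
\end{fact}

\section{Overview of Analytic Framework}\label{sec:overview}

\noindent\textbf{Threat Model.} We keep the model of \cite{pan}. The attacker knows the parameters and their average gradient, but not $M$, and the weights are random. We take ``random'' to mean that $W=(W_0,\dots,W_H)$ has a density given the batch and the biases, as it does for Gaussian or uniform initialization. Accordingly, we fix an arbitrary batch and arbitrary biases, possibly zero. \emph{Almost surely} means for all $W$ outside a Lebesgue null set. Arithmetic is exact.

\begin{definition}[\cite{pan}]
Neuron $(i,j)$ is an \emph{ExAN of sample $m$} if $S_{i,j}=\{m\}$. The batch has \emph{sufficient exclusivity} if each sample has at least two ExANs in layer $H$ and at least one in each of the layers $1,\dots,H-1$.
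\end{definition}

We call a neuron \emph{shared} if $|S_{i,j}|\ge2$.

\head{Summary of Key Results.} Let $\beta_i$ be the fraction of nonzero entries of $G_i$. The main theorem of \cite{pan} assumes sufficient exclusivity and $1-\beta_i<\epsilon_i\sqrt{d_id_{i+1}}/(Md_0)$ for all $i$, where $d_{H+1}=K$. It concludes that the attacker obtains the exact labels, and inputs $\hat X_m$ with
\begin{equation}\label{eq:pan}
\frac1M\sum_{m}\|\hat X_m-X_m\|_2=O\Big(\sum_{i=0}^H\epsilon_i(1-\beta_i)\sum_m\|X_m\|_2\Big).
\end{equation}
We show that the left side can be made zero. Table~\ref{tab} compares the two arguments.

\begin{table}[ht]
\centering
\caption{Two routes to the reconstruction theorem.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
 & \textbf{Pan et al.} \cite{pan} & \textbf{Ours}\\
\midrule
Loss vectors & Estimated & Not needed\\
Inputs obtained by & Least squares & Division\\
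External results & Estimates from \cite{golub,allenzhu} & Fact~\ref{fact}\\
Sparsity premise & Assumed & Not needed\\
Input error & Bound \eqref{eq:pan} & Zero\\
\bottomrule
\end{tabular}
\end{table}

\section{Exact Reconstruction under Sufficient Exclusivity}\label{sec:attack}

All statements in this section concern weights for which the batch has sufficient exclusivity.

\head{Gradient Equation of a Neuron.} Write $\tilde h=(h,1)$. By \eqref{eq:grad}, the gradient with respect to the incoming weights and the bias of neuron $(i,j)$ is the observed vector
\begin{equation}\label{eq:row}
R_{i,j}=\sum_{m\in S_{i,j}}\delta_{i,j}^m\,\tilde h_{i-1}^m .
\end{equation}

\begin{lma}[Division]\label{lem:div}
Almost surely, at every ExAN $(i,j)$ of every sample $m$, the vector $R_{i,j}$ is a nonzero multiple of $\tilde h_{i-1}^m$. Dividing it by its last coordinate therefore reveals $h_{i-1}^m$.
\end{lma}

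\begin{proof}
By \eqref{eq:row}, it suffices to show that $\delta_{i,j}^m\ne0$. There are finitely many activation patterns. Fix one in which sample $m$ activates $(i,j)$ and at least one neuron in every layer, and replace the ReLUs by these fixed $0/1$ masks. Then $\delta_{i,j}^m$ becomes an analytic function of $W$, which equals the true value wherever the pattern occurs. Put weight $1$ on a path of active neurons from $(i,j)$ to output $Y_m$, and weight $0$ elsewhere. By \eqref{eq:delta}, the function then equals $g^m_{Y_m}<0$. Now apply Fact~\ref{fact}.
\end{proof}

\head{(1) Identification of the Last-Layer ExANs.} Abbreviate $R_k=R_{H,k}$, $S_k=S_{H,k}$ and $u^m=\tilde h_{H-1}^m$, and let $w_k$ be column $k$ of $W_H$. Then \eqref{eq:row} reads
\begin{equation}\label{eq:top}
R_k=\sum_{m\in S_k}(w_k\cdot g^m)\,u^m .
\end{equation}
The vectors $u^m$ are distinct, because different samples activate different sets of neurons in layer $H$. Since they all end in $1$, no two are parallel.

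If $K=2$, then $g^m_2=-g^m_1$. Almost surely $w_{k,1}\ne w_{k,2}$, and dividing the last coordinate of $R_k$ by $w_{k,1}-w_{k,2}$ gives the attacker the number
\[
\tau_k=\sum_{m\in S_k}g_1^m .
\]

\begin{prop}\label{prop:test}
Almost surely, a neuron $k$ of layer $H$ is an ExAN if and only if
\begin{itemize}
\item for $K\ge3$: $R_k$ is nonzero and parallel to a nonzero $R_l$ with $l\ne k$;
\item for $K=2$: $\tau_k$ is nonzero and is not a sum of two or more nonzero terms $\tau_l$.
\end{itemize}
\end{prop}

\begin{proof}
A neuron with $S_k=\emptyset$ fails both tests, so only ExANs and shared neurons need to be considered. By Fubini's theorem, we may fix $W_0,\dots,W_{H-1}$ and vary $W_H$. The $S_k$ and $u^m$ are then constant, and the $g^m$ are analytic in $W_H$.

Choose a last-layer ExAN $k_m$ of each sample $m$. Adding $v$ to the column $w_{k_m}$ adds $h^m_{H,k_m}v$ to the logits of sample $m$ and leaves the other samples alone. So these $M$ columns can set the $M$ logit vectors arbitrarily, whatever the other columns are. In particular,
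\begin{equation}\label{eq:free}
\text{as $w_{k_1},\dots,w_{k_M}$ vary, $(g_c^m)_{m\le M,\;c<K}$ covers a nonempty open subset of $\R^{M(K-1)}$.}
\end{equation}

\emph{Case $K\ge3$.} An ExAN passes the test by Lemma~\ref{lem:div}, since its sample has a second ExAN. Now let $k$ be shared, and let $l\ne k$ have $S_l\neq\emptyset$. As each sample has two ExANs, we may choose all the $k_m$ outside $\{k,l\}$. Set $w_k=e_1$ and $w_l=e_2$, so that
\[
R_k=\sum_{m\in S_k}g_1^m u^m,\qquad R_l=\sum_{m\in S_l}g_2^m u^m .
\]
By \eqref{eq:free}, the coefficients of these two sums vary independently over open sets. We can therefore hold $R_l$ at a nonzero value while $R_k$ covers an open subset of $\operatorname{span}\{u^m:m\in S_k\}$, a space of dimension at least two. So some $2\times2$ minor of $(R_k,R_l)$ is a nonzero analytic function of $W_H$. By Fact~\ref{fact}, $R_k$ and $R_l$ are almost surely linearly independent. This holds for each such $l$, so $k$ fails the test.

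\emph{Case $K=2$.} By \eqref{eq:free}, for each nonzero $n\in\mathbb Z^M$ the analytic function $\sum_m n_mg_1^m$ is not identically zero. By Fact~\ref{fact} and countability, $g_1^1,\dots,g_1^M$ are almost surely linearly independent over $\mathbb Z$. An ExAN has $\tau_k=g_1^m\neq0$, whose coefficients in this basis add up to $1$. For a sum of two or more nonzero $\tau_l$ they add up to at least $2$, so the ExAN passes. A shared neuron fails, because $\tau_k=\sum_{m\in S_k}\tau_{k_m}$.
\end{proof}

\head{(2) Inference of Inputs and Labels.} The theorem now follows by descending through the layers.

\begin{theorem}[Exact Reconstruction]\label{thm:main}
There is a deterministic algorithm, taking only the parameters and the average gradient as input, with the following property. For every batch and all biases, almost surely, if the batch has sufficient exclusivity then the algorithm returns $M$ and the pairs $(X_m,Y_m)$ exactly, up to order. In particular, the labels are exact and \eqref{eq:pan} holds with left side zero, whatever the $\beta_i$ and $\epsilon_i$ are.
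\end{theorem}

\begin{proof}
Find the last-layer ExANs by Proposition~\ref{prop:test} and apply Lemma~\ref{lem:div} to each. The distinct results are the $M$ vectors $h_{H-1}^m$. This determines $M$ and assigns each of these ExANs to its sample. If $k$ is an ExAN of sample $m$, then column $k$ of $G_H$ is $h^m_{H,k}\,g^m$ by \eqref{eq:grad}, and its only negative entry is at position $Y_m$.

Suppose that $h_i^1,\dots,h_i^M$ are known for some $i\ge1$. Their supports give the sets $S_{i,j}$, so we can pick an ExAN of each sample in layer $i$. Lemma~\ref{lem:div} then gives $h_{i-1}^1,\dots,h_{i-1}^M$. Repeating this step ends at $h_0^m=X_m$.
\end{proof}

\section{Non-Uniqueness under Lack of Exclusivity}\label{sec:secure}

The companion result \cite[Theorem~2]{pan} assumes $d_1<d_0$, $d_1<M$ and the absence of first-layer ExANs. It asserts that a linear space of input perturbations preserves the gradient. It also gives a lower bound on the largest such perturbation that keeps the inputs in $[-1,1]^{d_0}$. That lower bound is false, as Appendix~\ref{app} shows. The statement below keeps the space constructed in \cite{pan} and replaces the bound.

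\begin{theorem}[Non-Uniqueness]\label{thm:secure}
Let $d_1<\min(d_0,M)$, and let the parameters be arbitrary. Put $X=(X_1,\dots,X_M)$, $A=(\delta_1^1,\dots,\delta_1^M)$ and
\[
\mathcal Q=\{\Delta\in\R^{d_0\times M}: W_0\Delta=0,\ A\Delta^T=0\}.
\]
Then $q:=\dim\mathcal Q\ge(d_0-d_1)(M-d_1)$, and for every $\Delta\in\mathcal Q$ the inputs $X+\Delta$ with the same labels give the same gradient as $X$. If all entries of $X$ lie in $[-1,1]$, then some $\Delta\in\mathcal Q$ keeps them there and has $\|\Delta\|_F^2$ at least the sum of the $q$ smallest numbers $(1-|X_{m,j}|)^2$.
\end{theorem}

\section{Discussions}

\noindent\textbf{On the Bias Terms.} The networks of \cite{pan} have biases, which are dropped from the notation there for convenience. The attack there uses the weight gradients and $\nabla_{b_{H-1}}L$. Ours needs no more than that, and often less.

\begin{prop}\label{prop:bias}
Theorem~\ref{thm:main} remains true if the attacker sees only $G_0,\dots,G_H$ and $\nabla_{b_{H-1}}L$. The weight gradients alone suffice if $b_{H-1}$ has no zero entry, or if the network has no biases and $K\ge3$.
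\end{prop}

For binary networks with no biases, the original statement itself fails, because of the twin data of Zhu and Blaschko \cite{rgap}. Appendix~\ref{app} contains the proof of Proposition~\ref{prop:bias} and an example of this failure.

\head{On the Sparsity Parameter.} We define $\beta_i$ as in the statement of \cite[Theorem~1]{pan}. The proof given there also speaks of gradient entries that the attacker does not capture. If arbitrary entries may be withheld, \eqref{eq:pan} cannot hold with a constant independent of $d_0$. Take $H=M=1$ and $d_1=2$, and withhold three columns of $G_0$. The input can then be moved, undetectably and by any amount, along a vector of $\ker W_0$ supported on those three coordinates. Yet $1-\beta_0=3/d_0$ and $\epsilon_0=3/\sqrt{d_0}$ would promise a relative error of $O(d_0^{-3/2})$.

\head{Limitation \& Future Directions.} For $K\ge3$ the algorithm uses polynomially many arithmetic operations. For $K=2$ the test is a subset-sum search, which may take exponential time. The theorem of \cite{pan} makes no claim about running time. We do not analyze rounding errors, noisy gradients, or weights that were trained on the batch, and we report no experiments. A quantitative form of Proposition~\ref{prop:test} would be the first step towards a noisy version of Theorem~\ref{thm:main}.

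\section{Conclusion}

Under sufficient exclusivity, the average gradient of an FCN with random weights determines the batch exactly. The ExANs of the last layer make the predictions independently adjustable, which rules out false detections. Once those ExANs are identified, division recovers each layer from the one above it.

\appendix
\section{Proofs for the Supplementary Results}\label{app}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\head{Proof for Theorem~\ref{thm:secure}.} We have $\mathcal Q=\ker W_0\otimes\ker A$, and both $W_0$ and $A$ have rank at most $d_1$. This gives the dimension bound. Since $W_0\Delta=0$, no $z_i^m$ or $\delta_i^m$ changes. By \eqref{eq:grad}, only $G_0=AX^T$ could change, and it changes by $A\Delta^T=0$.

The $\Delta\in\mathcal Q$ with all entries of $X+\Delta$ in $[-1,1]$ form a nonempty polytope in a space of dimension $q$. At a vertex, at least $q$ constraints are tight, so at least $q$ entries of $X+\Delta$ equal $\pm1$. Each of these entries has moved by at least $1-|X_{m,j}|$. \qed

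\head{Counterexample to the Original Norm Bound.} The bound in \cite[Theorem~2]{pan} is
\[
\|\Delta\|^2\ge\sum_m\|\eta_m\|_2^2-\operatorname{Tr}(A^\dagger A\,N^TN),\qquad \eta_m=|TP_0X_m|,\quad N=(\eta_1,\dots,\eta_M).
\]
Here $P_0$ is the orthogonal projection onto $\ker W_0$, $T$ is an orthogonal matrix, and absolute values are entrywise. Take $H=1$, $K=M=2$, and
\[
W_0=(1,2),\quad b_0=4,\quad W_1=(1,0)^T,\quad b_1=0,\quad X_1=-X_2=(1,1)^T,\quad (Y_1,Y_2)=(1,2).
\]
The single hidden neuron takes the values $7$ and $1$, so it is shared and the hypotheses hold. We have $\eta_1=\eta_2$ with squared norm $1/5$, and $A=(\alpha_1,\alpha_2)$ with $\alpha_1<0<\alpha_2$. The right side therefore equals $\frac15(\alpha_1-\alpha_2)^2/(\alpha_1^2+\alpha_2^2)>0$.

Now let $\Delta$ belong to \emph{any} linear space of perturbations that preserves the gradient, and let $s$ be the logistic function. Along $X+t\Delta$, the gradient of $b_1$ forces
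\[
s(h_1^1)+s(h_1^2)=s(7)+s(1)\in(3/2,\,2).
\]
If exactly one of $W_0\Delta_1$ and $W_0\Delta_2$ is nonzero, the left side is not constant in $t$. If both are nonzero, it tends to $1$, $3/2$ or $2$ as $t\to\infty$. Hence $W_0\Delta=0$. The interval constraints require $\Delta_1\le0$ and $\Delta_2\ge0$ entrywise, and $W_0$ has positive entries, so $\Delta=0$. This contradicts the bound.

\head{Proof for Proposition~\ref{prop:bias}.} Let $\theta_{i,j}$ consist of the incoming weights and the bias of neuron $(i,j)$. Equations \eqref{eq:delta}, \eqref{eq:grad} and \eqref{eq:row} give the familiar balance identity (cf.\ \cite{du})
\begin{equation}\label{eq:balance}
[W_i]_{:,j}\cdot[G_i]_{:,j}=\sum_{m\in S_{i,j}}\delta_{i,j}^mh_{i,j}^m=\theta_{i,j}\cdot R_{i,j}.
\end{equation}
During the descent in Theorem~\ref{thm:main}, the value $h_{i,j}^m>0$ at an ExAN is already known. The first equality then yields the divisor $\delta_{i,j}^m$ without any bias gradient. So only $\nabla_{b_{H-1}}L$ is needed, to form the vectors $R_k$. If $b_{H-1}$ has no zero entry, \eqref{eq:balance} can be solved for the last coordinate of each $R_k$, and even this gradient is unnecessary.

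Finally, suppose that there are no biases and $K\ge3$. Drop the last coordinate from $u^m$, $R_k$ and $\theta_{H,k}$. Each $u^m$ is nonzero, since it activates a neuron. If $m\ne m'$ both lie in $S_k$, then $u^m$ is not a positive multiple of $u^{m'}$, since their activation patterns differ. Nor is it a negative multiple, since both activate $k$. So the proof of Proposition~\ref{prop:test} applies unchanged.

At an ExAN $k$ of sample $m$, put $t=h^m_{H,k}>0$. The attacker knows $v=R_k/(\theta_{H,k}\cdot R_k)=u^m/t$, and hence $\phi=W_H\max(W_{H-1}v,0)=z^m_{H+1}/t$. Column $k$ of $G_H$ equals $tg^m$ and has at least two positive entries, say at $c$ and $c'$. The logarithm of their ratio is
\[
z^m_{H+1,c}-z^m_{H+1,c'}=t(\phi_c-\phi_{c'}).
\]
The left side is a nonzero linear function of $W_H$, so it is almost surely nonzero. This determines $t$ and therefore $h_{H-1}^m=tv$. The labels and the descent are obtained as before. \qed

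\head{Twin Data in Binary Networks without Biases.} Let $H=M=d_0=1$ and $d_1=K=2$, with input $x>0$ and label $1$. Consider the open set of weights where $W_0$ has positive entries and $\lambda=(e_1-e_2)^TW_1W_0>0$. Both hidden neurons are ExANs, and the gradient is
\[
-\frac{x}{1+e^{\lambda x}}\,\nabla_W\lambda .
\]
The function $x/(1+e^{\lambda x})$ is positive on $(0,\infty)$ and tends to $0$ at both ends. So every positive value below its maximum is attained by two different inputs, which then have the same gradient. Almost surely $\beta_0=\beta_1=1$, so \eqref{eq:pan} would require exact recovery of both inputs, which is impossible.

\end{document}
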